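# CONTINUOUS ADAPTIVE STEP LENGTHS CAN DESTROY NORM CONVERGENCE OF A RESOLVENT-EXTRAGRADIENT SCHEME ON LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

Yu, Chen and Zhu proved weak convergence of a scheme for finding a common solution of a monotone inclusion and a variational inequality. We show that weak convergence cannot be improved to strong convergence, even for bounded linear operators. For every admissible choice of the parameters there is an unconstrained linear problem in $\ell^2$, with a unique solution, on which norm convergence fails for a dense set of initial points. We also classify the continuous, scale-invariant step length rules that depend on the two current values of the variational inequality operator and take values in the stability range. With constant parameters, such a rule gives norm convergence on all linear problems with the prescribed operator bounds if and only if it is constant.

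**Keywords:** quasi-variational inclusion, variational inequality, adaptive step length, weak and strong convergence, counterexample.

**MSC2020:** 47J25, 47H05, 47H09, 65K15.

## 1. Introduction

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. This article deals with the problem

$$\text{find } s^*\in\mathcal D \text{ such that } 0\in U(s^*)+G(s^*)\ \text{ and }\ \langle F(s^*),s-s^*\rangle\ge0,\ \forall s\in\mathcal D, \tag{1}$$

where $G$ is maximal monotone, $U$ is $\lambda$-inverse strongly monotone and $F$ is $\nu$-Lipschitz. Yu, Chen and Zhu [18] proposed the scheme

$$\begin{cases} s_n=(1-\tau_n)t_n+\tau_n(I+\alpha_nG)^{-1}(t_n-\alpha_nU(t_n)),\\ \tilde r_n=proj_{\mathcal D}(s_n-\vartheta\varrho_nF(s_n)),\qquad p_n=s_n-\tilde r_n+\vartheta\varrho_nF(\tilde r_n),\\ t_{n+1}=proj_{\mathcal D}\Big(s_n-\kappa\gamma_n\dfrac{\|\tilde r_n-s_n\|^2}{\|p_n\|^2}\,p_n\Big), \end{cases} \tag{2}$$

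with $t_{n+1}=s_n$ if $\tilde r_n=s_n$. Here $\varrho_n$ is the largest of $1,\varrho,\varrho^2,\dots$ for which

$$\vartheta\varrho_n\|F(\tilde r_n)-F(s_n)\|\le(1-\kappa)\|\tilde r_n-s_n\|.$$

We call the parameters *admissible* if $\vartheta,\varrho,\kappa\in(0,1)$ and the sequences $\{\gamma_n\}$, $\{\tau_n\}$, $\{\alpha_n\}$ lie in compact subsets of $(0,2)$, $(0,1)$, $(0,2\lambda)$, respectively. This includes all choices allowed in [18]. For quasimonotone $F$, and under further hypotheses, [18, Theorem 3.1] states that $\{t_n\}$ converges weakly to a solution of (1).

For nonlinear operators one does not expect more. Weakly but not strongly convergent iterations were constructed by Genel and Lindenstrauss [6], Güler [7] and Hundal [10]. Bauschke and Tung [4] recently showed that even the Cesàro means of firmly nonexpansive iterates need not converge in norm.

Linear operators usually behave better. By the theorem of Baillon, Bruck and Reich [1], the iterates of a linear averaged operator converge in norm. Bauschke and Gao [3] extended this to arbitrary relaxation parameters in a compact subset of $(0,1)$, and so to adaptively chosen ones. Bartz, Bauschke and Gao [2] weakened this restriction to the divergent series condition. Quasiperiodic products of finitely many orthogonal projections also converge strongly (Sakai [15]). The linear counterexamples of Paszkiewicz [14], Kopecká and Müller [11], and Kopecká and Paszkiewicz [12] use at least three projections in an order that is not quasiperiodic.

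Scheme (2) treats two operators in strict alternation, so these results suggest norm convergence for linear data, at least with constant parameters. The purpose of this article is to show that this is false. We prove the following.

* For every admissible choice of parameters there are bounded linear monotone $U$ and $F$ on $\mathcal D=\ell^2$, with $G=0$, such that (2) fails to converge in norm from a dense set of initial points. For some initial points the Cesàro means fail as well, and the iterates keep almost all of their initial distance from the unique solution.
* The same is true for every nonconstant continuous step length rule in the class defined by (a1)–(a3) of Section 3. For small $\nu$, this class contains the step length of the projection and contraction methods of Solodov and Tseng [16] and He [8].
* Within this class, with constant parameters, the constant rules are exactly those that give norm convergence on all linear problems.

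To our knowledge, no earlier example shows an adaptive step length destroying the norm convergence of such an alternation of two linear operators.

The main new step is Proposition 3.4. It shows that one component of the initial point can prescribe the local averages of all sufficiently late step lengths. We use these step lengths to move another component along an orthonormal sequence. Motion of this kind also underlies [10, 11, 12, 14]. We produce it by resonant excitation and averaging, a standard technique in the control of bilinear quantum systems (see [5]).

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. A complex Hilbert space with inner product $(\cdot,\cdot)$, linear in the first argument, is regarded as a real one with $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot,\cdot)$.

Fix $\lambda,\nu>0$. A *linear problem* is a pair $(U,F)$ of bounded linear operators on a real Hilbert space $\mathcal H$ such that

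$$\langle Ut,t\rangle\ge\lambda\|Ut\|^2,\qquad \langle Ft,t\rangle\ge0,\qquad \|Ft\|\le\nu\|t\|,\qquad\forall t\in\mathcal H.$$

We identify it with (1) for $\mathcal D=\mathcal H$ and $G=0$. Its solution set is $\Delta=\ker U\cap\ker F$. Linear problems satisfy all hypotheses of [18, Theorem 3.1]: $F$ is monotone and weakly continuous, and its zeros are exactly the solutions of the dual variational inequality.

Fix positive constants $c$, $\underline h\le\overline h$ and $\underline\sigma\le\overline\sigma$ such that

$$\overline h<2\lambda,\qquad c\nu<1,\qquad \overline\sigma(1+c^2\nu^2)<2c. \tag{3}$$

A *trajectory* of $(U,F)$ is a sequence satisfying

$$s_n=t_n-h_nUt_n,\qquad r_n=s_n-cFs_n,\qquad t_{n+1}=s_n-\sigma_nFr_n, \tag{4}$$

with arbitrary $h_n\in[\underline h,\overline h]$ and $\sigma_n\in[\underline\sigma,\overline\sigma]$. The last condition in (3) says precisely that the step $s_n\mapsto t_{n+1}$ with $\sigma_n=\overline\sigma$ is a strict contraction for $F=i\nu$ on $\mathbb C$. If a problem is an orthogonal direct sum, each component of a trajectory is a trajectory with the same $h_n$ and $\sigma_n$.

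**Lemma 2.1.** *There is $d>0$, depending only on the constants above, such that every trajectory satisfies*

$$\|t_{n+1}\|^2\le\|t_n\|^2-dD_n,\qquad D_n:=\langle Ut_n,t_n\rangle+\|Ut_n\|^2+\langle Fr_n,r_n\rangle+\|Fs_n\|^2. \tag{5}$$

*Moreover, $t_n\rightharpoonup proj_\Delta(t_0)$.*

*Proof.* Inverse strong monotonicity gives $\lambda\|Ut_n\|^2\le\langle Ut_n,t_n\rangle$ and

$$\|t_n\|^2-\|s_n\|^2\ge h_n(2-h_n/\lambda)\langle Ut_n,t_n\rangle.$$

Put $w=Fs_n$ and $z=Fr_n=w-cFw$. Then $\|z\|^2\le(1+c^2\nu^2)\|w\|^2$ and $2\langle z,w\rangle\ge\|z\|^2+(1-c^2\nu^2)\|w\|^2$. Treating the cases $\sigma_n\le c$ and $\sigma_n>c$ separately, we get

$$\begin{aligned}\|s_n\|^2-\|t_{n+1}\|^2&=2\sigma_n\langle z,r_n\rangle+\sigma_n\big(2c\langle z,w\rangle-\sigma_n\|z\|^2\big)\\ &\ge2\sigma_n\langle Fr_n,r_n\rangle+\sigma_n\min\{c(1-c^2\nu^2),\,2c-\sigma_n(1+c^2\nu^2)\}\|w\|^2.\end{aligned}$$

This proves (5). Hence $\{t_n\}$ is bounded, $Ut_n\to0$ and $Ft_n\to0$, so all weak cluster points lie in $\Delta$. A bounded monotone linear operator has the same kernel as its adjoint. Therefore $t_n-t_0\in\Delta^\perp$, and the only possible cluster point is $proj_\Delta(t_0)$. □

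**Lemma 2.2.** *Let $g:[0,\infty)\to[-M,M]$ be measurable and let $T\ge1$. There is $f\in[T^{-7/8},\frac32T^{-7/8}]$ such that*

$$\Big|\int_0^ug(v)e^{ifv}\,dv\Big|\le CMT^{23/24},\qquad 0\le u\le4T,$$

*where $C$ is an absolute constant.*

*Proof.* Denote the integral by $A(u,f)$ and put $N=\lceil T^{1/24}\rceil$. By Plancherel's theorem,

$$\int_{\mathbb R}\sum_{l=1}^N|A(4Tl/N,f)|^2\,df\le8\pi M^2NT.$$

So for some $f$ in the stated interval the sum is at most $16\pi M^2NT^{15/8}=O(M^2T^{23/12})$. Between consecutive grid points, $A(\cdot,f)$ changes by at most $4MT/N\le4MT^{23/24}$. □

**Lemma 2.3** ([9]). *If $B$ is a sum of $n\ge1$ independent random variables with values in $\{0,1\}$, then $\mathbb P(|B-\mathbb EB|\ge s)\le2e^{-2s^2/n}$ for all $s>0$.*

**Lemma 2.4** ([17]). *Every continuous self-map of $[0,1]^{\mathbb N}$, with the product topology, has a fixed point.*

## 3. Main results

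For a linear problem and $w\ne0$, put

$$R(w)=\Big(\frac{\langle Fw,w\rangle}{\|w\|^2},\frac{\|Fw\|^2}{\|w\|^2}\Big)\in K:=\{(R_1,R_2):R_1\ge0,\ R_1^2\le R_2\le\nu^2\}.$$

In (4), the point $R(Fs_n)$ carries the same information as the Gram matrix of $Fs_n$ and $Fr_n$ up to a positive factor. Thus a step length computed from these two vectors, and invariant under isometries and scaling, is a function of $R(Fs_n)$. We make the following assumptions.

(a1): $\{h_n\}\subset[\underline h,\overline h]$ and $\{\gamma_n\}\subset[\underline\gamma,\overline\gamma]\subset(0,\infty)$ are given sequences.

(a2): The *rule* $\varphi:K\to(0,\infty)$ is continuous.

(a3): Condition (3) holds with $\underline\sigma=\underline\gamma\min\varphi$ and $\overline\sigma=\overline\gamma\max\varphi$.

**Algorithm 3.1.** *Choose $t_0\in\mathcal H$ and set $n=0$.*

*Step 1. Compute $s_n=t_n-h_nUt_n$, $w_n=Fs_n$ and $r_n=s_n-cw_n$.*

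*Step 2. With the convention $R(0)=0$, compute*

$$\sigma_n=\gamma_n\varphi(R(w_n)),\qquad t_{n+1}=s_n-\sigma_nFr_n.$$

*Increase $n$ by one and go to Step 1.*

**Proposition 3.1.** *Fix admissible parameters in (2). If $\nu$ is small enough, then on linear problems (2) coincides with an instance of Algorithm 3.1 that satisfies (a1)–(a3) and has a nonconstant rule.*

*Proof.* Let $\vartheta\nu\le1-\kappa$, so that $\varrho_n=1$. Put $h_n=\tau_n\alpha_n$ and $c=\vartheta/2$. Then $s_n-\tilde r_n=\vartheta w_n$ and $p_n=2\vartheta(w_n-cFw_n)=2\vartheta Fr_n$. So (2) is Algorithm 3.1 with

$$\varphi(R_1,R_2)=\frac{\kappa c}{1-2cR_1+c^2R_2}.$$

This function is continuous, positive and nonconstant on $K$, and it is at most $\kappa c(1-c\nu)^{-2}$. Since $\kappa\overline\gamma<2$, condition (a3) holds for small $\nu$. □

The projection and contraction step [8, 16] corresponds to

$$\varphi(R_1,R_2)=\frac{c(1-cR_1)}{1-2cR_1+c^2R_2},$$

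which satisfies (a2) and (a3) if $\overline\gamma<2$ and $\nu$ is small. Korpelevich's step [13] corresponds to $\varphi\equiv c$ and $\gamma_n\equiv1$.

The next proposition shows what a counterexample must avoid. Its proof adapts the inner product argument of [1].

**Proposition 3.2.** *A trajectory converges in norm if (a) $\sigma_n/h_n$ is constant, or (b) one of $U$, $F$ is self-adjoint.*

*Proof.* For a monotone linear operator $A$,

$$|\langle Ax,y\rangle+\langle Ay,x\rangle|\le\langle Ax,x\rangle+\langle Ay,y\rangle. \tag{6}$$

If $A$ is self-adjoint, each of the two terms on the left satisfies this bound separately.

Let $\ell_n=\sigma_n$ if $U$ is self-adjoint, and $\ell_n=h_n$ otherwise. Let $t(u)$, $u\ge0$, be the piecewise affine curve that passes from $t_n$ to $t_{n+1}$ in time $\ell_n$. On its $n$-th piece, the vectors $t(u)-t_n$, $t(u)-r_n$, $Ut_n$ and $Fr_n$ have norm $O(\sqrt{D_n})$. Hence, if $u$ and $u+v$ lie in the $n$-th and $m$-th pieces,

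$$-\frac{d}{du}\langle t(u),t(u+v)\rangle=\frac{h_n}{\ell_n}\langle Ut_n,t_m\rangle+\frac{h_m}{\ell_m}\langle Ut_m,t_n\rangle+\frac{\sigma_n}{\ell_n}\langle Fr_n,r_m\rangle+\frac{\sigma_m}{\ell_m}\langle Fr_m,r_n\rangle+O(D_n+D_m).$$

For each of the two operators, either its two coefficients agree or it is self-adjoint. By (6), the derivative is $O(D_n+D_m)$.

By (5), $\sum D_n<\infty$. In particular, for fixed $v\ge0$ the inner product tends to $\lim_l\|t_l\|^2$ as $u\to\infty$. Integration gives

$$\Big|\langle t(u),t(u+v)\rangle-\lim_l\|t_l\|^2\Big|\le C\sum_{l\ge n}D_l,$$

uniformly in $v\ge0$. So $t(u)$ is Cauchy as $u\to\infty$. □

We now construct the example. Assume that $\varphi$ is not constant. Choose $P\in K$ with $\varphi(P)\ne\varphi(0)$, and write $P=(\operatorname{Re}\mu,|\mu|^2)$ with $\mu\in\mathbb C$, $\operatorname{Re}\mu\ge0$ and $0<|\mu|\le\nu$. Put

$$\psi=\frac{\varphi-\varphi(0)}{\varphi(P)-\varphi(0)}.$$

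Fix $\rho>0$ such that $\psi\le1/8$ within distance $2\rho$ of $0$, and $\psi\ge7/8$ within distance $2\rho$ of $P$. Fix $\nu_0\in(0,\nu]$ with $\nu_0+\nu_0^2\le\rho$ and $\overline\sigma\nu_0\le1/2$. Unless stated otherwise, constants below depend only on these choices and on the data in (a1)–(a3).

The problem will be a direct sum on $\mathcal H=X\oplus V\oplus Y$. The component in $X$ will fail to converge, the component in $V$ will keep $w_n$ from being too small, and the component in $Y$ will control the step lengths.

*The space $X$.* Put

$$u_n=\sum_{l<n}h_l,\qquad T_k=2^k,\qquad \sigma_n^\circ=\gamma_n\frac{\varphi(0)+\varphi(P)}2,\qquad \delta=\frac{\underline\gamma\,|\varphi(P)-\varphi(0)|}{4\overline h}.$$

Let $\theta^\circ(u)=\sigma_n^\circ/h_n$ on $[u_n,u_{n+1})$. By Lemma 2.2 there are $f_k\in[T_k^{-7/8},\frac32T_k^{-7/8}]$ with

$$\Big|\int_0^u\theta^\circ(v)e^{if_kv}\,dv\Big|\le CT_k^{23/24},\qquad0\le u\le4T_k. \tag{7}$$

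Since $\frac32\cdot2^{-7/8}<\frac56$, these frequencies satisfy

$$f_k-f_{k+1}\ge T_k^{-7/8}/6. \tag{8}$$

Put $\omega_k=\sqrt2\,\pi/(\delta T_k)$ and choose $k_0\ge1$ with $2\omega_{k_0}\le\nu_0$. Let $X$ be the complex Hilbert space with orthonormal basis $\{e_k,e_k':k\ge k_0\}$. With $e'_{k_0-1}:=0$, define

$$\begin{aligned}U_Xe_k&=0, & U_Xe_k'&=\frac{if_k}{1+i\lambda f_k}\,e_k',\\ F_Xe_k&=\omega_ke_k'-\omega_{k-1}e_{k-1}',\qquad & F_Xe_k'&=\omega_k(e_{k+1}-e_k).\end{aligned}$$

Then $\langle U_Xx,x\rangle=\lambda\|U_Xx\|^2$, and $F_X$ is compact and skew-adjoint with $\|F_X\|\le\nu_0$. A common zero has the form $\sum\xi_ke_k$ with all $\xi_k$ equal, so it is $0$.

For an integer $J>k_0$, define

$$\chi_J(u)=\begin{cases}0,&u<T_J,\\ \delta\cos(f_ku),&T_k\le u<T_{k+1},\ k\ge J,\end{cases}\qquad\quad \sigma_n^J=\sigma_n^\circ+\int_{u_n}^{u_{n+1}}\chi_J(u)\,du.$$

By the choice of $\delta$,

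$$\sigma_n^J=\gamma_n\big(\varphi(0)+(\varphi(P)-\varphi(0))\psi_n^J\big)\quad\text{with }\psi_n^J\in[1/4,3/4]. \tag{9}$$

Let $I_j=\{n\in\mathbb Z:j^4\le n<(j+1)^4\}$. We will force the step lengths to satisfy

$$\sum_{n\in I_j}(\sigma_n-\sigma_n^J)=0,\qquad\forall j\ge J. \tag{10}$$

**Proposition 3.3.** *There is a constant $C_1$ with the following property. Let $J>k_0$, and let $\{x_n\}$ be a trajectory of $(U_X,F_X)$, with the given $\{h_n\}$, whose step lengths satisfy (10). Then*

$$\inf_n\|x_n\|\ge\ell:=|(x_0,e_J)|-C_12^{-J/24}\|x_0\|.$$

*If $\ell>0$, the Cesàro means of $\{x_n\}$ do not tend to $0$ in norm.*

*Proof.* By linearity we may assume $\|x_0\|=1$. Let $x(u)$ be the piecewise affine curve with $x(u_n)=x_n$, so $\|x(u)\|\le1$ by (5). Put $\theta(u)=\sigma_n/h_n$ on $[u_n,u_{n+1})$. On this interval,

$$\dot x=-U_Xx_n-\theta F_X(I-cF_X)(I-h_nU_X)x_n.$$

The matrices of $U_X$ and $F_X$ connect only indices that differ by at most one, and their entries at index $k$ are $O(T_k^{-7/8})$. So in the coordinates with index $k$, we make an error $O(T_k^{-7/4})$ by dropping all products of two or more operators, replacing $x_n$ by $x(u)$, and replacing $if_k/(1+i\lambda f_k)$ by $if_k$. For

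$$\xi_k(u)=(x(u),e_k),\qquad\eta_k(u)=e^{if_ku}(x(u),e_k'),$$

this gives, for almost all $u\ge0$,

$$\begin{aligned}\dot\xi_k&=\omega_k\theta e^{-if_ku}\eta_k-\omega_{k-1}\theta e^{-if_{k-1}u}\eta_{k-1}+O(T_k^{-7/4}),\\ \dot\eta_k&=\omega_k\theta e^{if_ku}(\xi_{k+1}-\xi_k)+O(T_k^{-7/4}).\end{aligned} \tag{11}$$

In particular,

$$|\dot\xi_k|+|\dot\eta_k|\le C/T_k. \tag{12}$$

Let $\Theta(u)=\int_0^u(\theta-\theta^\circ-\chi_J)$. Then $\Theta(u_n)=\sum_{l<n}(\sigma_l-\sigma_l^J)$. Since $|I_j|=O(j^3)$, condition (10) yields

$$|\Theta(u)|\le C(J^4+u^{3/4})\le C'\max\{u,T_J\}^{3/4}. \tag{13}$$

Fix $k\ge J$. On $[T_k,T_{k+1}]$ put

$$g_k=\theta e^{if_ku}-\delta/2,\qquad g_{k\pm1}=\theta e^{if_{k\pm1}u}.$$

We claim that

$$\Big|\int_{T_k}^ug_l\Big|\le CT_k^{23/24},\qquad T_k\le u\le T_{k+1},\quad l\in\{k-1,k,k+1\}. \tag{14}$$

To see this, split $\theta=\theta^\circ+\chi_J+\dot\Theta$. The first part is covered by (7). The second part gives the integrand $\frac\delta2(e^{i(f_l+f_k)u}+e^{i(f_l-f_k)u})$. After the constant $\delta/2$ is removed for $l=k$, its integral is $O(T_k^{7/8})$ by (8). For the third part, integration by parts and (13) give $O(T_k^{3/4}(1+f_lT_k))=O(T_k^{7/8})$. This proves (14).

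If all $g_l$ and the error terms were zero, (11) would give

$$\dot\xi_k=\Omega\eta_k,\qquad\dot\xi_{k+1}=-\Omega\eta_k,\qquad\dot\eta_k=\Omega(\xi_{k+1}-\xi_k),\qquad\Omega=\frac{\delta\omega_k}2=\frac{\pi}{\sqrt2\,T_k}.$$

With $\phi=\pi(u-T_k)/T_k$, differentiation shows that this system conserves

$$\Phi(u)=\frac{\xi_k+\xi_{k+1}}2+\frac{\xi_k-\xi_{k+1}}2\cos\phi-\frac{\eta_k}{\sqrt2}\sin\phi.$$

For the actual system, $\dot\Phi$ is therefore $O(T_k^{-7/4})$ plus a bounded number of terms $\omega_lg_l\Psi$ or $\omega_l\overline{g_l}\Psi$ with $|l-k|\le1$. Each factor $\Psi$ satisfies $|\Psi|\le C$ and, by (12), $|\dot\Psi|\le C/T_k$. By (14) and integration by parts, each such term has integral $O(T_k^{-1/24})$ over $[T_k,T_{k+1}]$. Since $\Phi(T_k)=\xi_k(T_k)$ and $\Phi(T_{k+1})=\xi_{k+1}(T_{k+1})$, we obtain

$$|\xi_{k+1}(T_{k+1})-\xi_k(T_k)|\le CT_k^{-1/24},\qquad k\ge J. \tag{15}$$

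On $[0,T_J)$ we have $\chi_J=0$. By (7) and (13), the integrals of $\theta e^{if_Ju}$ and $\theta e^{if_{J-1}u}$ over subintervals of $[0,T_J]$ are $O(T_J^{23/24})$. The same integration by parts, applied to the first line of (11), gives $|\xi_J(T_J)-\xi_J(0)|\le CT_J^{-1/24}$.

Adding the estimates (15), we find $C_1$ such that $|\xi_k(T_k)|\ge\ell$ for all $k\ge J$. Since $\|x(u)\|\le\|x_n\|$ for $u\ge u_n$, it follows that $\inf_n\|x_n\|\ge\ell$.

Finally, let $\ell>0$, and define $n_k$ by $u_{n_k}\le T_k<u_{n_k+1}$. Then $n_k$ is comparable to $T_k$. By (12) there is $\epsilon>0$ such that, for large $k$,

$$|\xi_k(u_n)-\xi_k(T_k)|\le\ell/2\qquad\text{whenever } n_k\le n\le(1+\epsilon)n_k.$$

The sum of $x_n$ over these indices has norm at least $\epsilon\ell n_k/2$. If the Cesàro means tended to $0$ in norm, this sum would be $o(n_k)$. □

*The space $V$.* Let $V$ be the real space $\ell^2(\{1,2,\dots\})$, and put

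$$U_V=0,\qquad (F_Vv)(k)=\nu_0v(k)/k.$$

One step of a trajectory multiplies the $k$-th coordinate by a number in $[1-\frac1{2k},1]$. Taking $k=n+1$, we see that every trajectory satisfies

$$\|F_Vv_n\|\ge\frac{\nu_0|v_0(n+1)|}{2(n+1)}. \tag{16}$$

*The space $Y$.* The numbers $q_n=h_n/(2\lambda)$ lie in an interval $[\underline q,\overline q]\subset(0,1)$. Put

$$m(\sigma,\beta)=1-\sigma\beta\mu(1-c\beta\mu).$$

Lemma 2.1, applied to $U=0$ and $F=\beta\mu$ on $\mathbb C$, shows that $|m(\sigma,\beta)|\le1$ for $\sigma\in[\underline\sigma,\overline\sigma]$ and $\beta\in[0,1]$.

Let $\mathcal S$ be the compact product space of all sequences $S=(q_l',\sigma_l')_{l\ge0}$ in $[\underline q,\overline q]\times[\underline\sigma,\overline\sigma]$, and define

$$Z(S,\beta)=\sum_{k\ge0}q_k'\prod_{l<k}(1-q_l')\,m(\sigma_l',\beta).$$

For $\beta$ in a connected complex neighbourhood of $[0,1]$, each factor of the product has modulus at most $1-\underline q/2$. So $Z$ is jointly continuous, and holomorphic in $\beta$. Also $Z(S,0)=1$, because the series telescopes.

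Choose $\beta_*\in(0,1)$ such that $(\beta\operatorname{Re}\mu,\beta^2|\mu|^2)$ is within $\rho$ of $P$ for all $\beta\in[\beta_*,1]$. By the identity theorem, no function $Z(S,\cdot)$ vanishes identically on $[\beta_*,1]$. By compactness of $\mathcal S$, there are $\beta_1,\dots,\beta_L\in[\beta_*,1]$ and $c_0>0$ such that

$$|A\mathbf Z(S)|\ge c_0,\quad\forall S\in\mathcal S,\qquad\text{where } A=\operatorname{diag}(\beta_1\mu,\dots,\beta_L\mu),\quad \mathbf Z(S)=(Z(S,\beta_l))_{l=1}^L. \tag{17}$$

Let $Y=\ell^2(\{0,1,\dots\};\mathbb C^L)$, and define

$$(U_Yy)(k)=\frac{y(k)-y(k+1)}{2\lambda},\qquad(F_Yy)(0)=Ay(0),\qquad(F_Yy)(k)=0\quad(k\ge1).$$

The shift is nonexpansive, so $U_Y$ is $\lambda$-inverse strongly monotone. The operator $F_Y$ is monotone, has finite rank, and has norm at most $\nu$.

Now let

$$U=U_X\oplus U_V\oplus U_Y,\qquad F=F_X\oplus F_V\oplus F_Y. \tag{18}$$

This is a linear problem with $F$ compact. Since $F_V$ and $U_Y$ are injective, $\Delta=\{0\}$.

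For a sequence $t_n=(x_n,v_n,y_n)$ generated by Algorithm 3.1, put $E_n=\|x_n\|^2+\|v_n\|^2$. By Lemma 2.1, $E_n$ decreases to a limit $E_\infty$.

**Proposition 3.4.** *There is a constant $C_2$ with the following property. Let $M>0$, let $v^\circ\in V$ satisfy $\inf_kk|v^\circ(k)|>0$, and let $y^\circ\in Y$ have finite support. Let $J$ be sufficiently large, depending on $M$, $v^\circ$ and $y^\circ$. Then for every $x_0\in X$ with $\|x_0\|\le M$ there is $y\in Y$, vanishing at all $k\le\underline qJ^4$, such that Algorithm 3.1 started at $(x_0,v^\circ,y^\circ+y)$ satisfies (10) and*

$$\|y\|^2\le C_2(E_{J^4}-E_\infty). \tag{19}$$

*Proof.* Put $Q_n=\sum_{l<n}q_l$ and

$$\Lambda_j=\{k\in\mathbb Z:Q_{j^4}\le k-1<Q_{(j+1)^4}\}.$$

These sets are disjoint, and $|\Lambda_j|\le|I_j|$. Take $J$ so large that $y^\circ$ vanishes on $\Lambda_j$ for all $j\ge J$. For a sequence $a=(a_j)_{j\ge J}$ in $[0,1]$, let $y^a$ equal $a_j\mathbf 1$ on $\Lambda_j$ and $0$ elsewhere, where $\mathbf 1=(1,\dots,1)\in\mathbb C^L$. Then $y^a(k)=0$ for $k\le\underline qJ^4$.

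The bounded sequence $y_0=y^\circ+y^a$ need not belong to $Y$. The algorithm is nevertheless well defined coordinatewise, because $F_Y$ involves only the coordinate $0$ and hence $w_n\in\mathcal H$. Moreover, $(x_n,v_n)$ is a trajectory in $X\oplus V$.

Write $w_n=(w_n',w_n'')\in(X\oplus V)\oplus Y$, and put

$$\psi_n=\psi(R(w_n)),\qquad \Sigma_j(a)=\sum_{n\in I_j}\gamma_n(\psi_n-\psi_n^J),\qquad W_j(a)=\sum_{n\in I_j}\|w_n'\|^2.$$

By (9), condition (10) means that $\Sigma_j(a)=0$ for all $j\ge J$. By (16) and (5), there is $c_1>0$, depending on $v^\circ$, such that

$$\|w_n'\|\ge\frac{c_1}{(n+1)^2},\qquad\sum_{j\ge J}W_j(a)\le\frac{E_{J^4}-E_\infty}d\le\frac{M^2+\|v^\circ\|^2}d. \tag{20}$$

In particular $w_n\ne0$. The vector $w_n$ depends on $y_0$ only through $y_0(0),\dots,y_0(n+1)$. Hence each $\Sigma_j$ is a continuous function of finitely many coordinates of $a$.

*Step 1: during most of $I_j$, the size of $w_n''$ is governed by $a_j$.* For $k\ge1$,

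$$y_{n+1}(k)=(1-q_n)y_n(k)+q_ny_n(k+1).$$

So $y_n(1)=\mathbb E\,y_0(1+B_n)$, where $B_n$ is a sum of independent Bernoulli variables with means $q_0,\dots,q_{n-1}$.

Let $z_n$ be the coordinate $0$ of the $Y$-component of $s_n$. Then $\|w_n''\|=|Az_n|$, and for $n\ge1$,

$$z_n=q_ny_n(1)+(1-q_n)M_{n-1}z_{n-1},\qquad M_n=\operatorname{diag}\big(m(\sigma_n,\beta_l)\big)_{l=1}^L. \tag{21}$$

Since $\|M_n\|\le1$, we have $|z_n|\le\sup_k|y_0(k)|$ for all $n$.

Call $n\in I_j$ *interior* if its distance from both $j^4$ and $(j+1)^4$ is at least $2j^{5/2}$. For such $n$ and $0\le k\le j$, the mean $Q_{n-k}$ lies at distance at least $\underline qj^{5/2}$ from both $Q_{j^4}$ and $Q_{(j+1)^4}$. Lemma 2.3 gives

$$\mathbb P(1+B_{n-k}\notin\Lambda_j)\le2e^{-\underline q^2j/8}.$$

Thus $y_{n-k}(1)-a_j\mathbf 1$ is exponentially small in $j$. Apply (21) $j$ times, and choose $S\in\mathcal S$ whose first $j$ terms are $(q_{n-l},\sigma_{n-l-1})$, $0\le l<j$. The remainder in (21) and the tail of the series for $Z$ are both $O((1-\underline q)^j)$. Therefore

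$$|Az_n-a_jA\mathbf Z(S)|\le Ce^{-c_2j}, \tag{22}$$

where $c_2>0$, and $C$ may depend on $y^\circ$ but not on $a$, $x_0$ or $J$.

*Step 2: the sign of $\Sigma_j$.* The point $R(w_n)$ is the convex combination of $R(w_n')$ and $R(w_n'')$ with weights proportional to $\|w_n'\|^2$ and $\|w_n''\|^2$. By the choice of $\nu_0$, we have $|R(w_n')|\le\rho$. By the choice of $\beta_*$, we have $|R(w_n'')-P|\le\rho$ whenever $w_n''\ne0$. Choose $\Gamma\ge1$ with $\operatorname{diam}K\le\rho\Gamma^2$. Then

$$\|w_n''\|\le\|w_n'\|/\Gamma\ \Rightarrow\ \psi_n\le\tfrac18,\qquad\qquad\|w_n''\|\ge\Gamma\|w_n'\|\ \Rightarrow\ \psi_n\ge\tfrac78. \tag{23}$$

Choose $\epsilon_0\in(0,1)$ with $(1-\epsilon_0)\underline\gamma/8>\epsilon_0\overline\gamma(1+\max|\psi|)$. By (9), if $\psi_n\le1/8$ for all but at most $\epsilon_0|I_j|$ indices in $I_j$, then $\Sigma_j<0$. Likewise, if $\psi_n\ge7/8$ for all but at most that many indices, then $\Sigma_j>0$.

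Increase $J$ so that two things hold for all $j\ge J$. First, at most $\epsilon_0|I_j|/2$ indices of $I_j$ are not interior. Second, the right side of (22) is at most $\|w_n'\|/\Gamma$ for all $n\in I_j$, which is possible by (20). Then (22) and (23) give

$$a_j=0\ \Longrightarrow\ \Sigma_j(a)<0. \tag{24}$$

Put $C_3=2(\Gamma+1)^2/(\epsilon_0c_0^2)$, and suppose that $a_j^2|I_j|\ge C_3W_j(a)$. Then at most $\epsilon_0|I_j|/2$ indices in $I_j$ satisfy $(\Gamma+1)\|w_n'\|>c_0a_j$. At every other interior index, (17) and (22) give

$$\|w_n''\|\ge c_0a_j-\|w_n'\|\ge\Gamma\|w_n'\|.$$

Consequently,

$$a_j^2|I_j|\ge C_3W_j(a)\ \Longrightarrow\ \Sigma_j(a)>0. \tag{25}$$

By (20), after a final increase of $J$, the hypothesis of (25) holds whenever $a_j=1$.

*Step 3: the choice of $a$.* We argue as in the Poincaré–Miranda theorem. By Lemma 2.4, the map

$$a\mapsto\big(proj_{[0,1]}(a_j-\Sigma_j(a))\big)_{j\ge J}$$

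has a fixed point $a$. By (24) no coordinate of $a$ is $0$, and by (25) no coordinate is $1$. Hence $\Sigma_j(a)=0$ for all $j\ge J$, which is (10).

Using (25) once more, we get $a_j^2|I_j|<C_3W_j(a)$ for all $j\ge J$. By (20),

$$\sum_k|y^a(k)|^2\le L\sum_{j\ge J}a_j^2|I_j|\le\frac{LC_3}d(E_{J^4}-E_\infty).$$

So $y=y^a$ does belong to $Y$, and (19) holds with $C_2=LC_3/d$. This constant is independent of $M$, $v^\circ$, $y^\circ$ and $J$. □

We can now prove the main theorem.

**Theorem 3.1.** *Assume (a1)–(a3), and let $\varphi$ be nonconstant. There is a linear problem on $\ell^2$, with $F$ compact and $\Delta=\{0\}$, for which Algorithm 3.1 has the following properties.*

*(i) $t_n\rightharpoonup0$ for every initial point.*

*(ii) The initial points with $\inf_n\|t_n\|>0$ are dense.*

*(iii) For every $\varepsilon\in(0,1)$ there is $t_0\ne0$ such that $\inf_n\|t_n\|\ge(1-\varepsilon)\|t_0\|$ and the Cesàro means of $\{t_n\}$ do not converge in norm.*

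*Proof.* Take the problem (18). As a real Hilbert space, $X\oplus V\oplus Y$ is isometric to $\ell^2$. Part (i) follows from Lemma 2.1.

(ii) The points $t^\circ=(x^\circ,v^\circ,y^\circ)$ with $v^\circ$ and $y^\circ$ as in Proposition 3.4 are dense, so it suffices to approximate each of them. If the sequence started at $t^\circ$ has $\inf_n\|t_n\|>0$, there is nothing to prove.

Otherwise, given $\epsilon>0$, choose $N$ such that $E_N<\epsilon^2$ for this sequence. One step of the algorithm is a continuous map. This is also true where $Fs_n=0$, because $\sigma_n$ is bounded. So there is $\epsilon'\in(0,\epsilon)$ such that $E_N<\epsilon^2$ for all initial points at distance at most $\epsilon'$ from $t^\circ$.

Apply Proposition 3.4 with $M=\|x^\circ\|+\epsilon'$, $x_0=x^\circ+\epsilon'e_J$ and $J$ large. If $\underline qJ^4\ge N$, the added vector $y$ does not affect $E_N$. Then (19) gives $\|y\|^2\le C_2E_N<C_2\epsilon^2$, so the new initial point is within $(1+\sqrt{C_2})\epsilon$ of $t^\circ$. Since $(x_0,e_J)\to\epsilon'$ as $J\to\infty$, Proposition 3.3 gives $\inf_n\|t_n\|\ge\inf_n\|x_n\|>0$ for large $J$.

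(iii) Let $\epsilon\in(0,1)$. Apply Proposition 3.4 with $x_0=e_J$, $v^\circ(k)=\epsilon/k$ and $y^\circ=0$. For large $J$, Proposition 3.3 gives $\inf_n\|x_n\|\ge1-\epsilon$. It also shows that the Cesàro means of $\{t_n\}$ do not converge in norm to their weak limit $0$.

Since $E_0\le1+2\epsilon^2$ and $E_\infty\ge(1-\epsilon)^2$, estimate (19) yields

$$\|t_0\|^2\le1+2\epsilon^2+C_2(2\epsilon+\epsilon^2).$$

So $\inf_n\|t_n\|\ge(1-\varepsilon)\|t_0\|$ if $\epsilon$ is small enough. □

**Corollary 3.1.** *For every $\lambda>0$ and every admissible choice of parameters, there is a linear problem on $\ell^2$, with unique solution $0$, for which scheme (2) has properties (i)–(iii). The operator $F$ can be chosen compact and of arbitrarily small norm.*

*Proof.* Combine Proposition 3.1 and Theorem 3.1. □

**Corollary 3.2.** *Assume (a1)–(a3), and let $h_n/\gamma_n$ be constant. Algorithm 3.1 converges in norm for all linear problems and all initial points if and only if $\varphi$ is constant on $K$.*

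*Proof.* Sufficiency is Proposition 3.2(a), and necessity is Theorem 3.1. □

**Remark 3.1.** If $\alpha_n\equiv\alpha$, the example can also be realized with a pure resolvent step. Construct $(U,F)$ with $\lambda=2\alpha$, and put $G=U(I-\alpha U)^{-1}$. Then $G$ is bounded, linear and monotone, and $(I+\alpha G)^{-1}=I-\alpha U$. So scheme (2), applied to $F$ and the inclusion $0\in G(s^*)$, generates the same sequences.

## 4. Concluding remarks

No admissible choice of parameters makes scheme (2) norm convergent on all linear problems, and passing to Cesàro means does not repair this. With constant parameters, Proposition 3.2 shows that three features of the example are all necessary: the step length varies, $U$ is not self-adjoint, and $F$ is not self-adjoint. In particular, each half of the scheme converges in norm when used alone. For the operators (18), the whole scheme with constant parameters also converges in norm from every initial point once the step length is frozen at any value in $[\underline\sigma,\overline\sigma]$.

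The result has two limitations. The bad initial points come from a fixed point theorem and are not given by a formula. Also, the proof uses continuity of the rule. The line search in (2) always accepts its first trial in our example, and the adaptivity comes from the factor $\|\tilde r_n-s_n\|^2/\|p_n\|^2$. We have not decided whether a discontinuous backtracking rule alone can cause the same failure.
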